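\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\mypara}[1]{\vspace{1.2ex}\noindent\textbf{\textit{#1}}\quad}
\newcommand{\bx}{\mathbb{X}}
\newcommand{\bu}{\mathbb{U}}
\newcommand{\bv}{\mathbb{V}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{st}}_n}
\newcommand{\Ra}{\mathcal{R}^{\mathrm{ad}}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathds{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
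\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Learning the Noise Through a State Constraint]
{Learning the Noise Through a State Constraint: Minimax Rates for Projected Observations in Wasserstein Regular MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider discounted control of the system $X_{t+1}=\Pi_{\bx}(r(X_t,U_t)+W_t)$, where $\Pi_{\bx}$ is the projection onto a compact convex set, the drift $r$ and the cost are known, and the noise law is unknown. Under Lipschitz conditions, Zhou, Song and Y\"uksel obtain a performance loss of order $n^{-1/2}$ from $n$ observations taken \emph{before} the projection. We show that no method retains this rate in general when the data are the actual next states. For each $m\ge1$ we construct one system with $m$ controls, state dimension $2m+4$, linear drift and affine cost whose minimax loss has exact order $(\log n/n)^{1/(m+2)}$ when the sampling points are fixed in advance, and $n^{-1/(m+2)}$ when they are chosen adaptively. The first rate is the slowest possible under the same Lipschitz conditions when the drift has an $m$-dimensional range. On the cube $[0,1]^d$ the two sampling schemes separate. Adaptive sampling attains $n^{-1/2}$, whereas for $d\ge3$ the worst-case rate with points fixed in advance is $n^{-1/(d-1)}$ up to logarithmic factors.
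\end{abstract}

\maketitle

\section{Introduction}
This paper concerns a controller who knows a system completely except for the law of its disturbance. Such knowledge is valuable. Zhou, Song and Y\"uksel \cite{ZSY} show that, under Lipschitz conditions, $n$ samples of the disturbance give a policy whose discounted cost is within $O(n^{-1/2})$ of the optimum, in every dimension. Their bound for an unstructured model on a $d$-dimensional state space is of order $(\log n/n)^{1/(d+2)}$.

Disturbances are seldom recorded directly. In \cite[Section 4.3]{ZSY} they are recovered as residuals in an additive model, where a projection keeps the state in a convex set. The data there come from a simulator that reports the state before it is projected. A physical system reports it afterwards: one sees an empty shelf or a full buffer, but not the unmet demand or the overflow. We ask whether the result can be extended to such data. In general it cannot, and we determine how much is lost.

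\subsection{Preliminaries on Projected Systems}
Let $\bx\subset\bR^d$ be compact and convex, let $\Pi_{\bx}$ be the Euclidean projection onto $\bx$, and let $\bu$ be a compact subset of a Euclidean space. The state evolves by
\begin{equation*}
X_{t+1}=\Pi_{\bx}\big(r(X_t,U_t)+W_t\big),\qquad t\ge0,
\end{equation*}
where the $W_t$ are i.i.d.\ with law $\mu$ on $\bR^d$. Let $\ct_\mu$ be the resulting controlled kernel. For a cost $c$, a discount factor $\beta\in(0,1)$ and an admissible policy $\gamma$, which may be randomized and history dependent, put
\[
J_\beta(c,\ct_\mu,\gamma)(x):=\Exp\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\,\Big|\,X_0=x\Big],
\qquad J^*_\beta(c,\ct_\mu):=\inf_\gamma J_\beta(c,\ct_\mu,\gamma).
\]
As in \cite{ZSY}, the \emph{robustness error} of $\gamma$ is $\|J_\beta(c,\ct_\mu,\gamma)-J^*_\beta(c,\ct_\mu)\|_\infty$. We call $\Sigma=(\bx,\bu,r,c,\beta)$ a \emph{system}.

We write $|\cdot|$ for the Euclidean norm and $\one$ for the all-ones vector. Constants $C$ may change from line to line and depend only on $\Sigma$. The notation $a_n\lesssim b_n$ means that $a_n\le Cb_n$ for all large $n$, and $\asymp$ means that this holds in both directions.

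\subsection{Problem Statement, Organization, and Contributions}
A learner knows $\Sigma$ but not $\mu$. It makes $n$ queries $(x_i,u_i)\in\bx\times\bu$ and receives the next states
\begin{equation}\label{eq:data}
Y_i=\Pi_{\bx}\big(r(x_i,u_i)+\tilde W_i\big),\qquad \tilde W_1,\dots,\tilde W_n\ \text{ i.i.d.\ with law }\mu.
\end{equation}
It then returns an admissible policy $\hat\gamma$. The learner is \emph{static} if its queries are chosen, possibly at random, before any data are seen. This covers the i.i.d.\ and grid designs of \cite[Examples 4.1 and 4.2]{ZSY}. It is \emph{adaptive} if a query may depend on earlier answers. Define the minimax risk
\begin{equation*}
\Rs(\Sigma):=\inf_{\text{static learners}}\ \sup_{\mu}\ \Exp\big\|J_\beta(c,\ct_\mu,\hat\gamma)-J^*_\beta(c,\ct_\mu)\big\|_\infty,
\end{equation*}
where $\mu$ ranges over all laws on $\bR^d$. Define $\Ra(\Sigma)\le\Rs(\Sigma)$ in the same way with adaptive learners.

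If $\Pi_{\bx}$ is deleted from \eqref{eq:data}, then both risks are $O(n^{-1/2})$ for every system satisfying Assumption \ref{as:reg} below. This is \cite[Theorem 4.5]{ZSY} with the true drift used as the drift estimator.

\mypara{Organization of the paper.} Section \ref{sec:tools} links the robustness error to estimation and gives a general upper bound. Section \ref{sec:convex} constructs a system on which that bound is attained. Section \ref{sec:cube} treats the cube.

\mypara{Contributions.} All results concern systems satisfying Assumption \ref{as:reg}. The integer $m$ is the dimension of the range of the drift (Definition \ref{def:dim}).
\begin{itemize}
\item[(i)] For each $m\ge1$ we construct a system $\Sigma_m$ in dimension $d=2m+4$, with $m$ controls, linear drift and affine cost, for which
\[
\Rs(\Sigma_m)\asymp(\log n/n)^{1/(m+2)},\qquad \Ra(\Sigma_m)\asymp n^{-1/(m+2)}
\]
(Theorem \ref{thm:main}). The system does not vary with $n$, and the lower bounds use uniformly bounded noise. So the parametric rate already fails for one scalar control.
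\item[(ii)] Every system satisfies $\Rs\lesssim(\log n/n)^{1/(m+2)}$ (Theorem \ref{thm:upper}). This bound uses only Lipschitz continuity in the drift. By (i), the additive form of the noise yields no improvement in the worst case once $d\ge2m+4$.
\item[(iii)] On the cube $[0,1]^d$, the worst-case static rate is $n^{-1/m_*}$ with $m_*=\max\{2,\min\{m,d-1\}\}$, up to a factor $\log^2n$. In contrast, adaptive learners attain $n^{-1/2}$ for every system on the cube, and this rate is optimal in the worst case (Theorems \ref{thm:cubelower} and \ref{thm:cubeupper}).
\end{itemize}
The lower bounds remain valid if the drift must be learned as well, as it is in \cite{ZSY}. The upper bounds are proved for a known drift.

\subsection{Literature Review}
The closest work is \cite{ZSY}, which also reviews the earlier literature on control with an empirical disturbance law. Our lower bounds show that the assumption of unprojected data in its Theorem 4.5 cannot be dropped, whatever estimator is used.

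\mypara{Hidden and censored disturbances.} Wan, Sinclair, Shah and Wainwright \cite{Wan} study known dynamics driven by an unobserved input from a finite alphabet, and obtain regret bounds governed by the size of that alphabet. In our setting the input is continuous and can be hidden only by a Euclidean projection. For single-item inventory control with censored demand, Huh and Rusmevichientong \cite{HR} obtain a square-root rate, and Besbes and Muharremoglu \cite{BM} examine when active exploration is needed. Plevrakis \cite{Ple} identifies linear dynamics from censored states under Gaussian noise. We do not know of earlier work in which a projection alone makes the minimax exponent depend on the dimension.

\mypara{Nonparametric rates.} The rates in (i) are those of Lipschitz regression in the supremum norm \cite{Stone} and of Lipschitz bandits \cite{Kle,BMSS}. Our last step, hiding a narrow bump at an unknown place, is the usual one from that literature. There the bump can be inserted into the observation law by hand. Here a single noise law must serve all actions, and the work lies in making it produce a bump that distant actions hardly see. Passing from a law of hidden coefficients to an observation law is a tomographic operation, as in random coefficient regression \cite{HKM}.

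\mypara{Borrowed techniques.} Theorem \ref{thm:upper} is a standard quantization bound in the spirit of \cite[Theorem 3.3]{ZSY}. On the cube we use the familiar fact that a parity constraint is invisible once one bit is erased, the telescoping of multilevel Monte Carlo \cite{Giles}, and a dyadic search for heavy cells of the kind used for data streams \cite{CM}.

\subsection{Regularity of the System}
We keep the hypotheses that \cite[Theorem 4.5]{ZSY} places on the true system. They make the MDP Wasserstein regular, in the sense of that paper, for every $\mu$.

\begin{assumption}\label{as:reg}
\textbf{(a).} The cost $c$ is nonnegative, continuous, and $L_c$-Lipschitz in $x$ for some $L_c>0$.

\noindent\textbf{(b).} The drift $r$ is Lipschitz on $\bx\times\bu$ and $L_r$-Lipschitz in $x$, with $\beta L_r<1$.
\end{assumption}

The answer to a query depends on it only through $v=r(x,u)$. We therefore also speak of querying a point $v$ of the set $\bv:=r(\bx\times\bu)$.

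\begin{definition}\label{def:dim}
Let $m\ge1$ be an integer. A system has \emph{drift dimension at most $m$} if there is a constant $C$ such that, for every $h\in(0,1]$, the set $\bv$ contains an $h$-net of itself with at most $Ch^{-m}$ points.
\end{definition}

One may always take $m=d$. For a nonconstant affine drift one may take its rank.

\section{From Estimation Error to Robustness Error}\label{sec:tools}
We begin with two reductions, one for lower bounds and one for upper bounds. Throughout, $W$ has law $\mu$.

\begin{lemma}\label{lem:first}
Suppose that $r(x,u)=r(u)$ and $c(x,u)=c_1(x)+c_2(u)$, with $r,c_1,c_2$ continuous. Put
\[
F_\mu(u):=c_2(u)+\beta\,\Exp c_1\big(\Pi_{\bx}(r(u)+W)\big).
\]
Let $\hat u$ be the first action of a policy from a fixed initial state. The robustness error of the policy is at least $\Exp F_\mu(\hat u)-\min F_\mu$. The policy that always plays $u$ has error $(F_\mu(u)-\min F_\mu)/(1-\beta)$.
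\end{lemma}
\begin{proof}
Condition $c_1(X_{t+1})$ on the history up to and including $U_t$. This gives
\[
J_\beta(c,\ct_\mu,\gamma)(x)=c_1(x)+\sum_{t\ge0}\beta^t\,\Exp F_\mu(U_t).
\]
The excess cost is therefore $\sum_t\beta^t\Exp[F_\mu(U_t)-\min F_\mu]$, a sum of nonnegative terms.
\end{proof}

For $g:\bx\to\bR$ and $v\in\bv$, let $G_g(v):=\Exp g(\Pi_{\bx}(v+W))$. If $g$ is $L$-Lipschitz, then so is $G_g$.

\begin{lemma}\label{lem:vi}
Let Assumption \ref{as:reg} hold, and let $e_n=n^{-a}(\log n)^b$ with $0<a\le1/2$ and $b\ge0$. Suppose that for each $1$-Lipschitz $g$ there is an estimator $\hat G$, using at most $n$ queries, with $\Exp\|\hat G-G_g\|_\infty\lesssim e_n$ uniformly in $g$ and $\mu$. Then $\Ra\lesssim e_n$. If the queries depend neither on $g$ nor on the data, then $\Rs\lesssim e_n$.
\end{lemma}
\begin{proof}
Put $L=L_c/(1-\beta L_r)$ and $H=\lceil\log n/\log(1/\beta)\rceil$. For $0\le t<H$, reserve a batch of $n_t=\lfloor n/(2(t+1)^2)\rfloor$ queries. Then $\sum_tn_t\le n$. For large $n$ all batches are large and $e_{n_t}\le2(t+1)e_n$.

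Set $V_H=0$ and work backwards. Given an $L$-Lipschitz $V_{t+1}$, use batch $t$ to estimate $G_{V_{t+1}}$ by some $\hat G$, and define
\[
\hat G_t(v):=\inf_{v'\in\bv}\{\hat G(v')+L|v-v'|\},\qquad
V_t(x):=\min_{u\in\bu}\{c(x,u)+\beta\hat G_t(r(x,u))\}.
\]
The function $\hat G_t$ is $L$-Lipschitz, so $V_t$ is Lipschitz with constant $L_c+\beta LL_r=L$. Since $G_{V_{t+1}}$ is $L$-Lipschitz, passing from $\hat G$ to $\hat G_t$ does not increase the uniform error. The noise in batch $t$ is independent of $V_{t+1}$. Hence $\delta_t:=\|\hat G_t-G_{V_{t+1}}\|_\infty$ satisfies $\Exp\delta_t\le C(t+1)e_n$.

At time $t<H$, let $\hat\gamma$ use a measurable minimizer $\gamma_t$ in the definition of $V_t$. Afterwards let it play a fixed action. Apply to $V_{t+1}$ either the true Bellman operator or the true evaluation operator of $\gamma_t$. In both cases the result is within $\delta_t$ of $V_t$. These operators are $\beta$-contractions, so both $J^*_\beta(c,\ct_\mu)$ and $J_\beta(c,\ct_\mu,\hat\gamma)$ are within
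\[
\sum_{t<H}\beta^t\delta_t+\frac{\beta^H\|c\|_\infty}{1-\beta}
\]
of $V_0$. Take expectations and use $\beta^H\le1/n$.
\end{proof}

\begin{theorem}\label{thm:upper}
If Assumption \ref{as:reg} holds and the drift dimension is at most $m$, then
\[
\Rs(\Sigma)\lesssim(\log n/n)^{1/(m+2)}.
\]
\end{theorem}
\begin{proof}
Let $h=(\log n/n)^{1/(m+2)}$ and take an $h$-net of $\bv$ with $N\le Ch^{-m}$ points. Query each point $\lfloor n/N\rfloor$ times. For a $1$-Lipschitz $g$, estimate $G_g(v)$ by the average of $g(Y_i)$ at a nearest net point. By \eqref{eq:max}, the expected uniform error is at most $h+C\sqrt{N\log(2N)/n}\le Ch$. Apply Lemma \ref{lem:vi}.
\end{proof}

\section{Sample Complexity on General Convex State Spaces}\label{sec:convex}
We now show that Theorem \ref{thm:upper} cannot be improved. Fix $m\ge1$ and $\beta\in(0,1)$, and let $\bu=[0,1]^m$.

The plan is as follows. The boundary of $\bx$ carries ripples of wavelength about $\epsilon$, for every dyadic $\epsilon$. Part of the noise sets the phase of a ripple, and the ripple moves the next state by an amount of order $\epsilon$. Another part sets random gains between the action and the state. We correlate the phase with the gains so that the displacements add up near one action $b$ and cancel elsewhere.

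\subsection{The State Space}
Let $\mathcal E=\{0\}\cup\{2^{-k}:k\ge0\}$ and $\Theta=[-17,17]^m\times\mathcal E$. Distinct $t,t'\in\mathcal E$ satisfy $\max\{t,t'\}\le2|t-t'|$, and hence
\begin{equation}\label{eq:sep}
t^2+t'^2\le8(t-t')^2.
\end{equation}
Write $s(p)=p_1+\dots+p_m$, and define $\Gamma:\Theta\to\bR^{2m+3}$ by
\[
\Gamma(p,t):=\Big(p,\ t,\ \big(\tfrac12p_i^2+10t^2\big)_{i\le m},\ t^2\cos\frac{s(p)}t,\ t^2\sin\frac{s(p)}t\Big).
\]
Oscillating terms with a factor $t^2$ are read as $0$ at $t=0$. The map $\Gamma$ is Lipschitz: its derivatives in $p$ are bounded, and \eqref{eq:sep} controls the last two coordinates when $t$ changes.

We lift $\Gamma$ to a sphere. Put $R^2=1+\max_\Theta|\Gamma|^2$ and
\[
\bar\Gamma:=\big(\Gamma,\sqrt{R^2-|\Gamma|^2}\big),\qquad \bx:=\operatorname{conv}\bar\Gamma(\Theta)\subset\bR^{2m+4}.
\]
Then $|\bar\Gamma|\equiv R$, the set $\bx$ is compact, and $\bar\Gamma$ is Lipschitz with some constant $L_0$. Set $K=4L_0^2$ and
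\[
r(x,u):=(Ku,0,\dots,0).
\]

Fix a scale $\epsilon\in\mathcal E\setminus\{0\}$. The noise will be a function of gains $a\in[1,2]^m$, an offset $\xi\in[-7,7]^m$ and a phase $\varphi\in\bR/2\pi\bZ$:
\begin{equation}\label{eq:noise}
w_\epsilon(a,\xi,\varphi):=K\Big(\xi,\ 20\epsilon\sum_{i}\frac1{a_i},\ \Big(-\frac1{a_i}\Big)_{i\le m},\ \frac{\cos\varphi}{2s(a)},\ -\frac{\sin\varphi}{2s(a)},\ 0\Big).
\end{equation}
These vectors lie in a bounded set that does not depend on $\epsilon$.

The projection can be computed through Kepler's equation. Let $\tau(M)$ be the solution of $\tau+\frac12\sin\tau=M$, and put $\kappa(M):=\sin\tau(M)$. The function $\kappa$ is odd, $2\pi$-periodic, bounded by $1$, and positive on $(0,\pi)$.

\begin{lemma}\label{lem:proj}
For $u\in\bu$, we have $\Pi_{\bx}\big(r(x,u)+w_\epsilon(a,\xi,\varphi)\big)=\bar\Gamma(p^*,\epsilon)$, where
\begin{equation}\label{eq:pstar}
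p^*_i=a_i\Big(u_i+\xi_i-\frac{\epsilon\,\kappa(M)}{2s(a)}\Big),\qquad M=\varphi+\frac{\langle a,u+\xi\rangle}{\epsilon}.
\end{equation}
\end{lemma}
\begin{proof}
Since $|p^*_i|\le2(1+7+\frac12)=17$, the point $(p^*,\epsilon)$ lies in $\Theta$. Let $z=r(x,u)+w_\epsilon(a,\xi,\varphi)$. Up to an additive constant, $-\langle z,\bar\Gamma(p,t)\rangle/K$ equals
\[
\Phi(p,t):=\sum_{i=1}^m\frac{p_i^2+20(t-\epsilon)^2}{2a_i}-\langle u+\xi,p\rangle-\frac{t^2}{2s(a)}\cos\Big(\frac{s(p)}t+\varphi\Big).
\]
Summing \eqref{eq:pstar} over $i$ gives
\begin{equation}\label{eq:sum}
s(p^*)=\langle a,u+\xi\rangle-\tfrac\epsilon2\kappa(M).
\end{equation}
Therefore $s(p^*)/\epsilon+\varphi=M-\frac12\sin\tau(M)=\tau(M)$, and \eqref{eq:pstar} says that $\nabla_p\Phi(p^*,\epsilon)=0$.

By the Cauchy--Schwarz inequality, $s(h)^2\le s(a)\sum_ih_i^2/a_i$ for $h\in\bR^m$. The Hessian of $\Phi(\cdot,\epsilon)$ thus satisfies
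\[
h^{\top}\nabla_p^2\Phi\,h\ \ge\ \sum_i\frac{h_i^2}{a_i}-\frac{s(h)^2}{2s(a)}\ \ge\ \frac14|h|^2.
\]
For $t\ne\epsilon$, inequality \eqref{eq:sep} gives $\Phi(p,t)-\Phi(p,\epsilon)\ge5(t-\epsilon)^2-\frac12(t^2+\epsilon^2)\ge(t-\epsilon)^2$. Together these yield
\begin{equation}\label{eq:growth}
\Phi(p,t)-\Phi(p^*,\epsilon)\ge\tfrac18\big|(p,t)-(p^*,\epsilon)\big|^2\qquad\text{on }\Theta.
\end{equation}

Let $y^*=\bar\Gamma(p^*,\epsilon)$ and $y=\bar\Gamma(p,t)$. Because $|y|=|y^*|$, we have $\langle y^*,y^*-y\rangle=\frac12|y-y^*|^2$. By \eqref{eq:growth} and the choice of $K$,
\[
\langle z-y^*,y-y^*\rangle=-K\big(\Phi(p,t)-\Phi(p^*,\epsilon)\big)+\tfrac12|y-y^*|^2\le0.
\]
The left side is affine in $y$, so it is nonpositive on all of $\bx$. This characterizes $y^*$ as $\Pi_{\bx}(z)$.
\end{proof}

\subsection{The Cost and the Noise Distributions}
Fix $C^\infty$ probability densities $\alpha$ and $\rho$ on $\bR^m$, supported in $[1,2]^m$ and $[-1,1]^m$ respectively. Let $\bar a$ be the mean of $\alpha$, and let $\rho_0$ be the uniform density on $[-7,7]^m$. Define
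\[
c(x,u):=c_1(x)+c_2(u),\qquad c_1(x):=17m+\sum_{i\le m}x_i,\qquad c_2(u):=\beta\langle\bar a,\one-u\rangle.
\]
This completes the system $\Sigma_m$. It satisfies Assumption \ref{as:reg} with $L_r=0$, and its drift dimension is at most $m$.

For $b\in\bu$, let $\mu_b$ be the law of $w_\epsilon(a,\xi,\varphi)$ when $(a,\xi,\varphi)$ has density
\begin{equation}\label{eq:density}
\frac{\alpha(a)}{4\pi}\Big[\rho_0(\xi)+\rho(\xi)\Big(1+\sin\Big(\varphi+\frac{\langle a,b+\xi\rangle}\epsilon\Big)\Big)\Big].
\end{equation}
Let $\mu_\circ$ be the law obtained by deleting the sine.

Fix an action $u$ and write $\omega=(b-u)/\epsilon$. For given $(a,\xi)$, the map $\varphi\mapsto M$ in \eqref{eq:pstar} is a rotation of the circle. Under \eqref{eq:density}, the triple $(a,\xi,M)$ therefore has density
\begin{equation}\label{eq:densityM}
\frac{\alpha(a)}{4\pi}\Big[\rho_0(\xi)+\rho(\xi)\big(1+\sin(M+\langle a,\omega\rangle)\big)\Big].
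\end{equation}
The next two lemmas show that $\mu_b$ rewards actions near $b$, and that $b$ is hard to detect.

\begin{lemma}\label{lem:gap}
There are constants $c_0>0$ and $D\ge1$, independent of $\epsilon$ and $b$, such that $F_{\mu_b}(u)-\min F_{\mu_b}\ge c_0\epsilon$ whenever $|u-b|\ge D\epsilon$.
\end{lemma}
\begin{proof}
Put
\[
\kappa_0:=\frac1{4\pi}\int_{-\pi}^{\pi}\kappa(M)\sin M\,dM>0,\qquad \chi(\omega):=\int\alpha(a)\cos\langle a,\omega\rangle\,da.
\]
As $\kappa$ is odd, \eqref{eq:densityM} gives $\Exp\kappa(M)=\kappa_0\chi(\omega)$. By Lemma \ref{lem:proj} and \eqref{eq:sum}, the linear terms in $u$ cancel in $F_{\mu_b}$, and
\[
F_{\mu_b}(u)=\text{const}-\tfrac12\beta\kappa_0\,\epsilon\,\chi\big((b-u)/\epsilon\big).
\]
We have $\chi(0)=1$. By the Riemann--Lebesgue lemma there is $D\ge1$ with $\chi(\omega)\le\frac12$ for $|\omega|\ge D$. Take $c_0=\beta\kappa_0/4$.
\end{proof}

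By Lemma \ref{lem:proj}, observing the next state is equivalent to observing $p^*$. Let $f_b^u$ and $f_\circ^u$ be the densities of $p^*$ at the action $u$ under $\mu_b$ and $\mu_\circ$.

\begin{lemma}\label{lem:kl}
There is a constant $C$, independent of $\epsilon$, $b$ and $u$, such that
\[
\KL(f_b^u\,\|\,f_\circ^u)+\KL(f_\circ^u\,\|\,f_b^u)\le C\epsilon^2\Big(1+\frac{|u-b|}\epsilon\Big)^{-(m+1)}.
\]
\end{lemma}
\begin{proof}
Write $p/a=(p_i/a_i)_{i\le m}$ and $\eta=\kappa(M)/(2s(a))$, so that $|\eta|\le\frac12$. For fixed $(a,M)$, the relation $p^*=p$ means $\xi=p/a-u+\epsilon\eta\one$, and $d\xi=dp/\prod_ia_i$. Hence
\begin{equation}\label{eq:diff}
f_b^u(p)-f_\circ^u(p)=\frac1{4\pi}\int_{-\pi}^{\pi}\!\int\frac{\alpha(a)}{\prod_ia_i}\,\rho\big(p/a-u+\epsilon\eta\one\big)\sin\big(M+\langle a,\omega\rangle\big)\,da\,dM.
\end{equation}
This vanishes unless $p\in[-5,5]^m$. For $p$ in that cube, $p/a-u+\epsilon\eta\one$ lies in $[-7,7]^m$ for all $a\in[1,2]^m$ and all $M$. The term $\rho_0$ in \eqref{eq:densityM} therefore gives
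\begin{equation}\label{eq:floor}
\min\{f_b^u,f_\circ^u\}\ge\tfrac12\,28^{-m}\qquad\text{on }[-5,5]^m.
\end{equation}

The sine in \eqref{eq:diff} integrates to zero in $M$. So we may replace the factor $\rho(p/a-u+\epsilon\eta\one)$ by
\[
\rho\big(p/a-u+\epsilon\eta\one\big)-\rho(p/a-u)=\epsilon\eta\int_0^1\big\langle\one,\nabla\rho(p/a-u+\lambda\epsilon\eta\one)\big\rangle\,d\lambda.
\]
The inner integral then takes the form $\epsilon\int h(a)\sin(M+\langle a,\omega\rangle)\,da$. Here $h$ is a $C^\infty$ function supported in $[1,2]^m$. Its derivatives of each order are bounded uniformly in $\epsilon$, $u$, $M$ and $p\in[-5,5]^m$. If $|\omega|\ge1$, integrate by parts $m+1$ times in the direction of $\omega$. If $|\omega|<1$, bound the integral directly. In both cases
\[
|f_b^u(p)-f_\circ^u(p)|\le C\epsilon\,(1+|\omega|)^{-(m+1)}.
\]
Combine this with \eqref{eq:floor} and the inequality $\KL(f\|f')\le\int(f-f')^2/f'$.
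\end{proof}

\subsection{The Minimax Rate}

\begin{theorem}\label{thm:main}
For every $m\ge1$ and $\beta\in(0,1)$, the system $\Sigma_m$ in $\bR^{2m+4}$ satisfies
\[
\Rs(\Sigma_m)\asymp\Big(\frac{\log n}n\Big)^{1/(m+2)}\qquad\text{and}\qquad\Ra(\Sigma_m)\asymp n^{-1/(m+2)}.
\]
The lower bounds hold even if $\mu$ is known to be supported in a certain bounded set that does not depend on $n$.
\end{theorem}
\begin{proof}
Let $\epsilon\in\mathcal E\setminus\{0\}$ be small, and let $\mathcal B=\bu\cap2D\epsilon\bZ^m$. This set has $N\ge(2D\epsilon)^{-m}$ points. Fix a learner, and let $\hat u$ be the first action of its policy from a fixed initial state. Let $\Pro_b$ and $\Pro_\circ$ be the joint laws of the queries, the answers and $\hat u$ under $\mu_b$ and $\mu_\circ$.

The events $E_b=\{|\hat u-b|<D\epsilon\}$, $b\in\mathcal B$, are disjoint. By Lemmas \ref{lem:first} and \ref{lem:gap}, the worst-case risk of the learner is at least
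\begin{equation}\label{eq:testing}
c_0\epsilon\,(1-\bar\pi),\qquad\text{where }\bar\pi:=\frac1N\sum_{b\in\mathcal B}\Pro_b(E_b).
\end{equation}
Since $\mathcal B$ is $\epsilon$-separated,
\begin{equation}\label{eq:lattice}
\sup_{u\in\bu}\ \sum_{b\in\mathcal B}\big(1+|u-b|/\epsilon\big)^{-(m+1)}\le C.
\end{equation}

\noindent\textbf{Adaptive lower bound.} The chain rule for relative entropy, Lemma \ref{lem:kl} and \eqref{eq:lattice} give
\[
\frac1N\sum_b\KL(\Pro_\circ\|\Pro_b)=\frac1N\sum_{i=1}^n\Exp_\circ\sum_b\KL(f_\circ^{u_i}\|f_b^{u_i})\le\frac{Cn\epsilon^2}N\le Cn\epsilon^{m+2}.
\]
By \eqref{eq:pinsker}, $\bar\pi\le1/N+C(n\epsilon^{m+2})^{1/2}$. Let $\epsilon$ be the largest element of $\mathcal E$ below $\delta n^{-1/(m+2)}$, with $\delta>0$ a small constant. Then $\bar\pi\le\frac12$ for large $n$, and \eqref{eq:testing} gives the claim.

\smallskip
\noindent\textbf{Static lower bound.} The queries now have the same law under every $\Pro_b$. The same computation therefore bounds $N^{-1}\sum_b\KL(\Pro_b\|\Pro_\circ)$ by $Cn\epsilon^{m+2}$. Let $\epsilon$ be the largest element of $\mathcal E$ below $\delta(\log n/n)^{1/(m+2)}$. For large $n$ we have $\log N\ge\frac14\log n$, and \eqref{eq:fano} gives $\bar\pi\le C\delta^{m+2}+o(1)$. This is at most $\frac12$ for small $\delta$ and large $n$.

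\smallskip
\noindent\textbf{Upper bounds.} The static bound is Theorem \ref{thm:upper}. For the adaptive bound, note that $F_\mu$ is Lipschitz uniformly in $\mu$. A query at $u$ yields the bounded unbiased estimate $c_2(u)+\beta c_1(Y)$ of $F_\mu(u)$.

For $N'$ arms with rewards in $[0,1]$, the algorithm MOSS has expected regret at most $C\sqrt{nN'}$ over $n$ rounds \cite{AB}. Run it, with rescaled rewards, on an $h$-net of $\bu$ with $N'\le Ch^{-m}$ points. Let $\hat u$ be the action of a uniformly chosen round. Then $\Exp F_\mu(\hat u)-\min F_\mu\le C(h+\sqrt{N'/n})$. Take $h=n^{-1/(m+2)}$, play $\hat u$ forever, and apply Lemma \ref{lem:first}.
\end{proof}

The ripples serve to reach the exact exponent. A slower-than-parametric rate already occurs on a standard convex set.

\begin{example}\label{ex:cone}
Let $d\ge3$, and let $\bx=\{(y,t)\in\bR^{d-1}\times\bR:|y|\le t\le1\}$ be the truncated second-order cone. Let $\bu$ be the unit ball of $\bR^{d-1}$, let $r(x,u)=(u,0)$, and let the cost at the state $(y,t)$ be $1-t$. We claim that $\Ra\gtrsim n^{-2/(d-2)}$, which is slower than $n^{-1/2}$ for $d\ge7$.

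Take the constant noise $W=(e,\epsilon-2)$, where $\epsilon\in(0,1)$ and $e$ is an unknown unit vector. The next state has last coordinate $\frac12(|u+e|-2+\epsilon)_+$, which equals $\epsilon/2$ at $u=e$. Since $|u-e|^2\le4-|u+e|^2$, the next state is $0$ unless $|u-e|<2\sqrt\epsilon$. For a suitable $\epsilon\asymp n^{-2/(d-2)}$ there are $2(n+1)$ vectors $e$ for which these neighborhoods are disjoint.

Run a learner with every answer set to $0$. Its $n$ queries and its first action meet at most half of the neighborhoods. So for some $e$, with probability at least $\frac12$, they all miss the neighborhood of $e$. On that event the true run is identical, and Lemma \ref{lem:first} bounds the risk below by $\beta\epsilon/4$.
\end{example}

\section{Sample Complexity on the Cube}\label{sec:cube}
We turn to $\bx=[0,1]^d$, where each coordinate saturates separately, as in a network of finite buffers. Here static and adaptive learners differ by a power of $n$.

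\subsection{Lower Bounds}
Let $1\le m\le d-1$. Define the system $\Sigma^{\square}_{m,d}$ on $[0,1]^d$ by
\[
\bu=\Big\{u\in[0,1]^{m+1}:\sum_iu_i=1\Big\},\qquad r(x,u)=(u,0,\dots,0),\qquad c(x,u)=1-\min_{i\le m+1}x_i.
\]
One may think of a unit budget divided among $m+1$ components. The stocks are then perturbed, and one is rewarded for the number of complete kits.

\begin{theorem}\label{thm:cubelower}
For $1\le m\le d-1$ and every $\beta\in(0,1)$,
\[
\Rs(\Sigma^{\square}_{m,d})\gtrsim n^{-1/\max\{2,m\}}\qquad\text{and}\qquad\Ra(\Sigma^{\square}_{m,d})\gtrsim n^{-1/2}.
\]
\end{theorem}
\begin{proof}
We put no noise in the last $d-m-1$ coordinates and omit them. For an integer $q\ge1$, let $\mathcal B=\bu\cap q^{-1}\bZ^{m+1}$ and $\epsilon=1/((m+1)q)$. For $b\in\mathcal B$ define
\[
\phi_b(u):=\Big(\min_i\,(u_i-b_i+\epsilon)\Big)_+,\qquad O_b:=\{u\in\bu:\phi_b(u)>0\}.
\]
On $\bu$ we have $0\le\phi_b\le\epsilon=\phi_b(b)$. The sets $O_b$ are disjoint. Indeed, if $u\in O_b\cap O_{b'}$ with $b\ne b'$, then $\sum_iu_i>\sum_i\max\{b_i,b_i'\}-1/q\ge1$, which is impossible.

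\smallskip
\noindent\textbf{The rate $n^{-1/m}$.} Let $\nu_b^{\mathrm{even}}$ and $\nu_b^{\mathrm{odd}}$ be the laws of
\[
W=-b+\epsilon\one-(m+1)\epsilon\,\zeta,
\]
where $\zeta$ is uniform on the vectors in $\{0,1\}^{m+1}$ with even sum and with odd sum, respectively. We use two properties of these laws.

First, if $\zeta\ne0$, the coordinates of $u+W$ have a nonpositive sum, so the next state has a zero coordinate. The expected minimum coordinate of the next state is therefore $2^{-m}\phi_b(u)$ under $\nu_b^{\mathrm{even}}$, and $0$ under $\nu_b^{\mathrm{odd}}$.

Second, if $u\notin O_b$, some coordinate $i$ of the next state is $0$ whatever $\zeta$ is. The next state then depends only on $(\zeta_j)_{j\ne i}$, which is uniform on $\{0,1\}^m$ for both parities. So the two laws give the same observation law at $u$.

Take $q=\lceil(4\,m!\,n)^{1/m}\rceil$, so that $|\mathcal B|=\binom{q+m}m\ge4n$. Given a static learner, choose $b\ne b'$ whose sets $O_b,O_{b'}$ receive the fewest queries in expectation. With probability at least $\frac12$, no query falls in $O_b\cup O_{b'}$. Consider
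\[
\mu=\tfrac12\big(\nu_b^{\mathrm{even}}+\nu_{b'}^{\mathrm{odd}}\big),\qquad
\mu'=\tfrac12\big(\nu_b^{\mathrm{odd}}+\nu_{b'}^{\mathrm{even}}\big).
\]
Then $F_\mu=\beta(1-2^{-m-1}\phi_b)$ and $F_{\mu'}=\beta(1-2^{-m-1}\phi_{b'})$. Conditionally on queries that avoid $O_b\cup O_{b'}$, the first action $\hat u$ has the same law under $\mu$ and $\mu'$. Hence
\[
\Pro_\mu(\hat u\notin O_b)+\Pro_{\mu'}(\hat u\notin O_{b'})\ge\tfrac12.
\]
By Lemma \ref{lem:first}, one of the two risks is at least $\beta2^{-m-3}\epsilon\gtrsim n^{-1/m}$.

\smallskip
\noindent\textbf{The rate $n^{-1/2}$.} Take $q=1$, two points $b\ne b'$ of $\mathcal B$, and $\delta=1/(8\sqrt n)$. Let $\mu$ put masses $\frac12+\delta$ and $\frac12-\delta$ at $-b+\epsilon\one$ and $-b'+\epsilon\one$, and let $\mu'$ exchange the masses. An action outside $O_b$ loses at least $2\beta\epsilon\delta$ in $F_\mu$, and an action outside $O_{b'}$ loses at least as much in $F_{\mu'}$.

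We have $n\KL(\mu\|\mu')\le4n\delta^2/(\frac14-\delta^2)\le\frac12$. By Pinsker's inequality, the laws of $(\tilde W_1,\dots,\tilde W_n)$ are within $\frac12$ in total variation. So for any adaptive learner the two error probabilities again sum to at least $\frac12$. This proves the bound for $\Ra$, and hence for $\Rs$.
\end{proof}

\subsection{Upper Bounds}
On the cube, a query at $v$ reveals the noise clamped to the box $\bx-v$. Nearby queries clamp to nearly the same box, and this lets them share data. We reduce the problem to the following statement about censored sampling, which is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:censor}
Let $k\ge1$, $0\le j\le d$ and $1\le N\le2^{dk}$. Let $Z$ be a random element of $[0,\infty)^j\cup\{\partial\}$ with unknown law, where $\partial$ is an extra symbol. For $\ell\le N$ we are given a rectangle and a measurable function,
\[
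R_\ell=\prod_{i\le j}[0,b_{\ell,i}),\qquad b_{\ell,i}\in2^{-k-1}\bZ\cap(0,1],\qquad\psi_\ell:R_\ell\to[-1,1].
\]
Query $\ell$ draws an independent copy of $Z$. It returns $\partial$ if $Z=\partial$, and $(\min\{Z_i,b_{\ell,i}\})_{i\le j}$ otherwise. Put $\theta_\ell=\Exp[\psi_\ell(Z)\ind\{Z\in R_\ell\}]$. For every real $n>0$ there are estimators using at most $n$ queries such that, with $C$ depending only on $d$:

\noindent\textbf{(a).} $\Exp\max_\ell|\hat\theta_\ell-\theta_\ell|\le C\big(k\min\{N,2^{k(d-1)}\}/n\big)^{1/2}$, with queries determined by $n$ and the $R_\ell$ alone;

\noindent\textbf{(b).} $\Exp\max_\ell|\hat\theta_\ell-\theta_\ell|\le Ck^{2d}n^{-1/2}$, with adaptive queries.
\end{lemma}

\begin{theorem}\label{thm:cubeupper}
Let $\bx=[0,1]^d$. Suppose that Assumption \ref{as:reg} holds and that the drift dimension is at most $m$. With $m_*=\max\{2,\min\{m,d-1\}\}$,
\[
\Rs(\Sigma)\lesssim n^{-1/m_*}\log^2n\qquad\text{and}\qquad\Ra(\Sigma)\lesssim n^{-1/2}.
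\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:vi}, it suffices to estimate $G_g$ for a $1$-Lipschitz $g$. We may assume that $g(0)=0$.

\smallskip
\noindent\textbf{Step 1: telescoping over scales.} Let $Q=\prod_i[q_i,q_i+2^{-k})$ be a dyadic cube of level $k\ge1$ that meets $\bv$. Choose $v_Q\in Q\cap\bv$, and put
\[
B_Q:=\prod_i[-q_i,\,1-q_i-2^{-k}],\qquad g_Q(w):=g\big(v_Q+\Pi_{B_Q}(w)\big).
\]
For $v\in Q$, the box $B_Q$ is contained in $\bx-v$, and corresponding endpoints differ by at most $2^{-k}$. Since $\Pi_{\bx}(v+w)=v+\Pi_{\bx-v}(w)$, it follows that
\begin{equation}\label{eq:approx}
\big|g_Q(w)-g(\Pi_{\bx}(v+w))\big|\le2\sqrt d\,2^{-k}.
\end{equation}
For boxes $B\subset B'$ we have $\Pi_B\circ\Pi_{B'}=\Pi_B$. A query at $v_Q$ therefore reveals $\Pi_{B_Q}(W)$.

Let $h_Q=g_Q$ at level $1$. At later levels let $h_Q=g_Q-g_{Q'}$, where $Q'$ is the parent of $Q$. As $B_{Q'}\subset B_Q$, we have $h_Q=h_Q\circ\Pi_{B_Q}$. By \eqref{eq:approx},
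\begin{equation}\label{eq:tele}
\|h_Q\|_\infty\le6\sqrt d\,2^{-k}\qquad\text{and}\qquad G_g(v)=\sum_{k\ge1}\Exp h_{Q_k(v)}(W),
\end{equation}
where $Q_k(v)$ is the cube of level $k$ that contains $v$.

\smallskip
\noindent\textbf{Step 2: one scale.} At most $C$ cubes of level $1$ meet $\bv$. Fix one, say $Q_1$, and consider its descendants $Q$ of level $k$ that meet $\bv$. Their number $N$ is at most $\min\{2^{dk},C2^{km}\}$. Translate the noise space so that $B_{Q_1}$ is centered at the origin. Then
\[
B_Q=\prod_i[-b^-_{Q,i},\,b^+_{Q,i}],\qquad b^\pm_{Q,i}\in2^{-k-1}\bZ\cap(0,1].
\]
In one dimension, let $\sigma$ be the sign of $w$, with $0$ counted as positive. Every function $f$ satisfies
\[
f\big(\Pi_{[-b^-,b^+]}(w)\big)=f(\sigma b^\sigma)+\ind\{|w|<b^\sigma\}\big(f(w)-f(\sigma b^\sigma)\big).
\]
Applying this identity in each coordinate gives
\[
h_Q(w)=\sum_{\sigma\in\{\pm\}^d}\ \sum_{I\subset\{1,\dots,d\}}\ind\{\operatorname{sign}w=\sigma\}\,\ind\{|w_i|<b^{\sigma_i}_{Q,i}\text{ for all }i\in I\}\,\psi_{Q,\sigma,I}\big((|w_i|)_{i\in I}\big),
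\]
with known functions $\psi_{Q,\sigma,I}$ bounded by $2^d\|h_Q\|_\infty\le C2^{-k}$.

Fix $(\sigma,I)$. Let $Z=(|W_i|)_{i\in I}$ if $\operatorname{sign}W=\sigma$, and let $Z=\partial$ otherwise. From $\Pi_{B_Q}(W)$ one can tell whether $Z=\partial$ and, if not, read off each $\min\{|W_i|,b^{\sigma_i}_{Q,i}\}$. So Lemma \ref{lem:censor} applies to the $(\sigma,I)$ term.

Divide a budget of $n_k$ queries equally among the at most $C$ triples $(Q_1,\sigma,I)$. We obtain estimates of all the numbers $\Exp h_Q(W)$ of level $k$, with expected maximal error at most
\begin{equation}\label{eq:level}
C2^{-k}\big(k\,2^{km_*}/n_k\big)^{1/2}\quad\text{(static)},\qquad\qquad C2^{-k}k^{2d}n_k^{-1/2}\quad\text{(adaptive)}.
\end{equation}
The static queries do not depend on $g$.

\smallskip
\noindent\textbf{Step 3: allocating the queries.} Let $k_*=\lceil(\log_2n)/m_*\rceil$ in the static case, and $k_*=\lceil\log_2n\rceil$ in the adaptive case. Dropping the levels above $k_*$ from \eqref{eq:tele} costs at most $C2^{-k_*}$.

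In the static case take $n_k=n/k_*$. Since $m_*\ge2$, the errors \eqref{eq:level} sum to at most
\[
Ck_*^2\,2^{k_*(m_*/2-1)}n^{-1/2}\le Cn^{-1/m_*}\log^2n.
\]
In the adaptive case take $n_k=n/(2k^2)$. The errors sum to at most $Cn^{-1/2}\sum_{k\ge1}2^{-k}k^{2d+1}\le Cn^{-1/2}$.
\end{proof}

\begin{remark}
Take $d\ge4$ and $m=d-1$. To reach accuracy $\epsilon$ on $\Sigma^{\square}_{m,d}$, a static learner needs at least order $\epsilon^{-(d-1)}$ transitions, however well its queries are placed. An adaptive learner needs only order $\epsilon^{-2}$. On $\Sigma_m$, in contrast, adaptivity saves just a logarithmic factor.
\end{remark}

\section{Concluding Remarks}
The parametric rate in \cite[Theorem 4.5]{ZSY} depends on seeing the state before it is constrained. With next-state data and a drift of dimension $m$, the worst-case static rate over convex state spaces of dimension at least $2m+4$ is exactly $(\log n/n)^{1/(m+2)}$. Dimensions above $2m+4$ are covered by appending zero coordinates to $\Sigma_m$. On the cube the parametric rate can be recovered, but for $d\ge4$ this requires adaptive queries in general.

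Several questions remain. In terms of the state dimension alone, our results place the worst-case exponent of $1/\epsilon$ in the sample complexity between $d-1$ and $d+2$ for static learners. For adaptive learners and $d\ge6$, it lies between $\lfloor d/2\rfloor$ and $d+2$. We do not know the exact values. We also do not know whether the adaptive bound of Theorem \ref{thm:cubeupper} extends to all polytopes, or to an unknown linear drift.

\begin{thebibliography}{99}
\bibitem{ZSY} Y.~Zhou, Y.~Song and S.~Y\"uksel, \emph{Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs}, arXiv:2410.14116.
\bibitem{Wan} J.~Wan, S.~R.~Sinclair, D.~Shah and M.~J.~Wainwright, \emph{Exploiting exogenous structure for sample-efficient reinforcement learning}, arXiv:2409.14557.
\bibitem{HR} W.~T.~Huh and P.~Rusmevichientong, \emph{A nonparametric asymptotic analysis of inventory planning with censored demand}, Math. Oper. Res. \textbf{34} (2009), 103--123.
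\bibitem{BM} O.~Besbes and A.~Muharremoglu, \emph{On implications of demand censoring in the newsvendor problem}, Management Sci. \textbf{59} (2013), 1407--1424.
\bibitem{Ple} O.~Plevrakis, \emph{Learning from censored and dependent data: the case of linear dynamics}, arXiv:2104.05087.
\bibitem{Stone} C.~J.~Stone, \emph{Optimal global rates of convergence for nonparametric regression}, Ann. Statist. \textbf{10} (1982), 1040--1053.
\bibitem{Kle} R.~Kleinberg, \emph{Nearly tight bounds for the continuum-armed bandit problem}, Advances in Neural Information Processing Systems 17, 2004.
\bibitem{BMSS} S.~Bubeck, R.~Munos, G.~Stoltz and C.~Szepesv\'ari, \emph{$\mathcal X$-armed bandits}, J. Mach. Learn. Res. \textbf{12} (2011), 1655--1695.
\bibitem{HKM} S.~Hoderlein, J.~Klemel\"a and E.~Mammen, \emph{Analyzing the random coefficient model nonparametrically}, Econometric Theory \textbf{26} (2010), 804--837.
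\bibitem{Giles} M.~B.~Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res. \textbf{56} (2008), 607--617.
\bibitem{CM} G.~Cormode and S.~Muthukrishnan, \emph{An improved data stream summary: the count-min sketch and its applications}, J. Algorithms \textbf{55} (2005), 58--75.
\bibitem{AB} J.-Y.~Audibert and S.~Bubeck, \emph{Minimax policies for adversarial and stochastic bandits}, Conference on Learning Theory, 2009.
\bibitem{Tsy} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\end{thebibliography}

\appendix
\section{Statistical analysis}

\subsection{Standard inequalities}
Let $\Pro_\circ,\Pro_1,\dots,\Pro_N$ be probability measures with $N\ge2$. Let $E_1,\dots,E_N$ be disjoint events, and put $\bar\pi=N^{-1}\sum_i\Pro_i(E_i)$. The inequalities of Pinsker and Fano (see \cite[Chapter 2]{Tsy}) give, respectively,
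\begin{align}
\bar\pi&\le\frac1N+\Big(\frac1{2N}\sum_i\KL(\Pro_\circ\|\Pro_i)\Big)^{1/2},\label{eq:pinsker}\\
\bar\pi&\le\frac{\log2+N^{-1}\sum_i\KL(\Pro_i\|\Pro_\circ)}{\log N}.\label{eq:fano}
\end{align}

Next, let each of $A_1,\dots,A_N$ be an average of at least $n'$ i.i.d.\ variables with values in $[-1,1]$, and suppose that $\operatorname{Var}A_\ell\le\sigma^2$. The averages may depend on one another. The maximal forms of the Hoeffding and Bernstein inequalities (see \cite[Chapter 2]{BLM}) give, for an absolute constant $C$,
\begin{equation}\label{eq:max}
\Exp\max_\ell|A_\ell-\Exp A_\ell|\le C\min\Big\{\sqrt{\frac{\log(2N)}{n'}},\ \ \sigma\sqrt{\log(2N)}+\frac{\log(2N)}{n'}\Big\}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:censor}}\label{app:lemma}
The zero estimator has error at most $1$. After enlarging $C$, it covers the cases in which $n$ is too small for the allocations below. If $j=0$, only $\Pro(Z\ne\partial)$ has to be estimated, and any query serves. Assume from now on that $j\ge1$.

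\smallskip
\noindent\textbf{Proof of (a).} Consider the rectangles $R_\ell$ that are maximal under inclusion. Two different ones cannot share their first $j-1$ sides. Their number $N'$ is therefore at most $\min\{N,2^{(k+1)(d-1)}\}$. Query each of them $\lfloor n/N'\rfloor$ times. If $R_\ell\subset R_{\ell'}$, then query $\ell'$ reveals $\psi_\ell(Z)\ind\{Z\in R_\ell\}$. Average these values and apply the first bound in \eqref{eq:max}, with $\log(2N)\le Ck$.

\smallskip
\noindent\textbf{Proof of (b).} A \emph{cell} of shape $(k_1,\dots,k_j)\in\{0,\dots,k+1\}^j$ is a product of half-open dyadic intervals of lengths $2^{-k_1},\dots,2^{-k_j}$. The binary expansions of the $b_{\ell,i}$ split $R_\ell$ into disjoint cells, with at most one cell of each shape.

Fix a shape, and discard the indices $\ell$ that have no cell of that shape. For the others, denote the cell by $S_\ell=I_{\ell,1}\times\dots\times I_{\ell,j}\subset R_\ell$. Let $n_0\ge k$ and $\tau=\sqrt{k/n_0}$. We show that $2dn_0$ queries suffice to estimate all the numbers $\Exp[\psi_\ell(Z)\ind\{Z\in S_\ell\}]$ with expected maximal error $C\tau$. Part (b) then follows by taking $n_0=n/(2d(k+2)^d)$ and summing over the at most $(k+2)^d$ shapes.

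\smallskip
\noindent\emph{The tree.} For $0\le i\le j$, let
\[
S^i_\ell:=\{z\in[0,\infty)^j:\ z_1\in I_{\ell,1},\dots,z_i\in I_{\ell,i}\}.
\]
The distinct sets $S^i_\ell$ are the nodes of depth $i$ in a tree ordered by inclusion. Nodes of equal depth are disjoint, and there are at most $N$ of them.

For a node $S$ of depth $i<j$, let $\ell(S)$ maximize $b_{\ell,i+1}$ among the indices $\ell$ with $S^i_\ell=S$. Each of the $i+1$ intervals that define a child of $S$ lies in the corresponding side of $R_{\ell(S)}$. So the single query $\ell(S)$ reveals which child of $S$, if any, contains $Z$. When $i=j-1$, it also reveals $Z$ itself on that event.

\smallskip
\noindent\emph{The procedure.} We assign weights $\hat p$ to the nodes, one depth at a time. The root has weight $1$. Let $S$ be a node of depth $i<j$.
\begin{itemize}
\item If $\hat p(S)<\tau$, make no query and give its children weight $0$.
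\item If $\hat p(S)\ge\tau$, call $S$ \emph{active} and make $n_S=\lceil n_0\hat p(S)\rceil$ queries $\ell(S)$. Give each child its empirical frequency as its weight. If these weights sum to more than $\hat p(S)$, rescale them so that they sum to $\hat p(S)$.
\end{itemize}
If $S_\ell^{j-1}$ is active, estimate $\Exp[\psi_\ell(Z)\ind\{Z\in S_\ell\}]$ by the empirical mean over its queries. Otherwise use the estimate $0$.

The weights at each depth sum to at most $1$. Since $n_0\tau\ge1$, an active node has $n_S\le2n_0\hat p(S)$. The procedure therefore makes at most $2dn_0$ queries.

\smallskip
\noindent\emph{The error.} Let $\Delta_i$ be the maximum of $(\Pro(Z\in S)-\hat p(S))_+$ over the nodes of depth $i$, so that $\Delta_0=0$. At each active node $S$ of depth $i$, consider the following empirical means: the frequency of each child, the frequency of the union of the children, and, if $i=j-1$, the final estimates. There are at most $3N$ such means at depth $i$. Let $D_i$ be their largest deviation from the corresponding expectations, with $D_i=0$ if no node is active.

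Condition on the queries and answers at smaller depths. Each mean at $S$ averages at least $n_0\tau$ independent values of a function bounded in absolute value by $\ind_S$. Its variance is at most
\[
\frac{\Pro(Z\in S)}{n_S}\le\frac{\hat p(S)+\Delta_i}{n_0\hat p(S)}\le\frac{1+\Delta_i/\tau}{n_0}.
\]
By the second bound in \eqref{eq:max}, the conditional expectation of $D_i$ is at most
\begin{equation}\label{eq:dev}
C\Big(\sqrt{\frac{k(1+\Delta_i/\tau)}{n_0}}+\frac k{n_0\tau}\Big)\le C(\tau+\Delta_i).
\end{equation}

A child of an inactive node has probability at most $\tau+\Delta_i$. At an active node $S$, the frequencies of the children sum to at most $\Pro(Z\in S)+D_i\le\hat p(S)+\Delta_i+D_i$. Rescaling therefore lowers each of them by at most $\Delta_i+D_i$. Combining the two cases,
\[
\Delta_{i+1}\le\Delta_i+\tau+2D_i.
\]
With \eqref{eq:dev}, induction over the at most $d$ depths gives $\Exp\Delta_i+\Exp D_i\le C\tau$ for all $i<j$. Each final estimate has error at most $D_{j-1}$ if its node is active, and at most $\tau+\Delta_{j-1}$ otherwise. The expected maximal error is thus at most $C\tau$. \qed

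\end{document}
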